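# Gated ResNEsts and DenseNEsts: From the Linear Guarantee to Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2021) proved that local minima of DenseNEsts, and of ResNEsts under a rank condition, are no worse than the best linear predictor. We study how far this benchmark can be raised. For ordinary two-layer blocks it cannot be raised at any depth or width. For gated blocks, including GLU, GEGLU and SwiGLU, it can be raised to global optimality. We prove that in a sufficiently large gated DenseNEst, the map from parameters to training predictions is open at every point. Hence every local minimum is global, for any distinct inputs, any labels and any convex loss, with no regularizer and no condition on the weights. For $N$ samples, a scalar output and one feature per block, $2N$ blocks of $2N+1$ units suffice. Both orders are optimal for nonlinear gates. We construct spurious local minima with $\lfloor N/4\rfloor$ blocks of any width, and with any number of blocks of width $\lfloor N/4\rfloor-1\ge2$. Gated ResNEsts have a corresponding guarantee at every local minimum that keeps the training inputs distinct, and this condition cannot be dropped.

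## 1 Introduction

Residual and dense connections (He et al., 2016; Huang et al., 2017) made it practical to build deep networks by repeating one block. One explanation of their success is that skip connections limit how bad a local minimum can be. Shamir (2018), Kawaguchi and Bengio (2019) and Yun et al. (2019) made this precise by comparing local minima with the best linear predictor.

Chen et al. (2021) extended the comparison to many blocks and vector outputs. Their models, the ResNEst and the DenseNEst, apply a linear layer directly to the last representation. A local minimum of a DenseNEst is the best linear fit from its own features. The same holds for a ResNEst whose features can be linearly recovered from the residual representation. These results allow arbitrary blocks, but they do not control the features. If the features are poor, a network with a thousand blocks is guaranteed no more than a network with none. We therefore ask: *Can stacking blocks force every local minimum to be good, and how many blocks does it take?*

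The answer depends on the block design. Our contributions are the following.

**The linear benchmark is tight for plain blocks.** At every depth and width, a three-point dataset has a spurious local minimum whose risk equals that of the best linear predictor (Proposition 1). This preliminary result adapts a construction of Ding et al. (2019).

**Gated DenseNEsts have no spurious local minima.** With enough gated blocks of sufficient width, the predictions can be moved in every direction from every parameter vector (Theorem 1). This includes degenerate points with zero weights, duplicated units or linearly dependent features.

**Gated ResNEsts need no rank condition.** It suffices that the residual representation does not merge two training inputs. Without this condition, local minima of a deeper ResNEst still match the best *nonlinear* predictor from the last representation (Corollary 2).

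**Linear depth and linear width are both necessary.** For DenseNEsts with one feature per block, we prove lower bounds that match both requirements up to a factor of about eight (Theorem 2). Each bound holds however large the other resource is.

## 2 Plain and gated block-based models

Section 2.1 defines the models and the training problem. Section 2.2 gives the examples that limit the existing guarantee.

### 2.1 Gated blocks and the prediction map

A network has $L\ge1$ blocks of $K$ units each. Unit $j$ of block $i$ has an outgoing vector $\mathbf w_{ij}\in\mathbb R^D$ and two real affine functions of the block input, the *gate* $g_{ij}$ and the *value* $h_{ij}$. A *gated block* computes

$$
\mathbf Q_i(\mathbf x_{i-1})=\sum_{j=1}^K\mathbf w_{ij}\,\sigma\big(g_{ij}(\mathbf x_{i-1})\big)\,h_{ij}(\mathbf x_{i-1}). \tag{1}
$$

The sigmoid, GELU and SiLU activations give the GLU, GEGLU and SwiGLU blocks (Dauphin et al., 2017; Shazeer, 2020). A *plain block* is obtained by fixing $h_{ij}\equiv1$.

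Following Chen et al. (2021), we connect the blocks in one of two ways:

$$
\begin{aligned}
\text{ResNEst:}\quad&\mathbf x_0=\mathbf W_0\mathbf x\in\mathbb R^M,&\mathbf x_i&=\mathbf x_{i-1}+\mathbf Q_i(\mathbf x_{i-1}),\qquad D=M,\\
\text{DenseNEst:}\quad&\mathbf x_0=\mathbf x,&\mathbf x_i&=\big(\mathbf x_{i-1},\mathbf Q_i(\mathbf x_{i-1})\big).
\end{aligned}
$$

The output is $\hat{\mathbf y}=\mathbf W_{L+1}\mathbf x_L+\mathbf b\in\mathbb R^{N_o}$. The vector $\theta$ collects all weights and biases, and all of them are trained. For data $(\mathbf x^n,\mathbf y^n)_{n=1}^N$, the empirical risk and the *prediction map* are

$$
\mathcal R(\theta)=\frac1N\sum_{n=1}^N\ell(\hat{\mathbf y}^n,\mathbf y^n),\qquad
F(\theta)=[\hat{\mathbf y}^1\ \cdots\ \hat{\mathbf y}^N]\in\mathbb R^{N_o\times N}.
$$

A superscript $n$ denotes evaluation at the $n$-th sample. We write $\mathcal R_{\rm lin}$ for the least risk of a linear predictor with bias. A local minimizer need not be strict, and it is *spurious* if it is not global. The map $F$ is *open at* $\theta$ if the image of every neighborhood of $\theta$ contains a neighborhood of $F(\theta)$ in $\mathbb R^{N_o\times N}$.

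### 2.2 Local minima that only match the linear predictor

Put $\mathbf W_i=[\mathbf w_{i1}\ \cdots\ \mathbf w_{iK}]$ for $1\le i\le L$. The ResNEst guarantee of Chen et al. requires $[\mathbf W_0\ \cdots\ \mathbf W_{L-1}]$ to have full column rank. We call this the *rank condition*.

**Assumption 1.** On some open interval, $\sigma$ is twice continuously differentiable and not affine.

**Proposition 1.** *Let Assumption 1 hold. Take the scalar inputs $-1,0,1$, a scalar output and the squared loss. For each of the following models, some labels admit a spurious local minimizer of risk exactly $\mathcal R_{\rm lin}$.*

*(a) Any plain ResNEst or plain DenseNEst. For a ResNEst with $M\ge1+(L-1)K$, the minimizer can be chosen to satisfy the rank condition.*

*(b) Any gated ResNEst with $K\ge M$. Here the minimizer has $\mathbf W_0=\mathbf 0$.*

Appendix A.1 contains the proof. A quadratic polynomial fits any three labels. By part (a), no depth or width therefore lets plain blocks guarantee even the quadratic benchmark. Part (b) shows a second obstruction, which survives gating: a ResNEst may discard its input. A DenseNEst cannot do so.

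## 3 Deep and wide gated models have open prediction maps

**Assumption 2.** The training inputs are distinct.

**Assumption 3.** The activation $\sigma$ is continuously differentiable, and $\sigma'$ has at most one zero. If this zero $g_*$ exists, then $\sigma(g_*)\ne0$.

We call a ResNEst parameter vector *separating* if the representations $\mathbf x_i^1,\dots,\mathbf x_i^N$ are distinct for each $i\le NN_o$. This holds, in particular, if the last representations $\mathbf x_L^n$ are distinct.

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $K\ge(D+1)N+1$.*

*(a) In a gated DenseNEst with $L\ge NN_o+1+\lfloor(N-1)/D\rfloor$, the map $F$ is open at every $\theta$.*

*(b) In a gated ResNEst with $M\ge N+N_o-1$ and $L\ge NN_o+1$, the map $F$ is open at every separating $\theta$. This remains true when $\mathbf W_0$ is held fixed.*

The proof is in Appendix A.2. Assumption 3 holds for the sigmoid, tanh, softplus and identity functions, which have no critical point. It also holds for SiLU and GELU. Their derivatives have the signs of

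$$
1+t+e^t\qquad\text{and}\qquad t+\int_0^\infty e^{tu-u^2/2}\,du,
$$

respectively. Both expressions are strictly increasing and positive at $t=0$, which is the only zero of either activation. ReLU must be excluded, since a network whose ReLU gates are all negative on the data is locally a linear model.

### 3.1 Guarantees on local minima

**Corollary 1.** *Let $\ell$ be convex in its first argument. In the setting of Theorem 1, every local minimizer of the DenseNEst, and every separating local minimizer of the ResNEst, satisfies*

$$
\mathcal R(\theta)=\frac1N\sum_{n=1}^N\inf_{\mathbf u\in\mathbb R^{N_o}}\ell(\mathbf u,\mathbf y^n).
$$

For the squared loss, these local minimizers interpolate the data. When an infimum is not attained, as for cross-entropy with one-hot labels, no such local minimizer exists.

Proposition 1(b) shows that the word "separating" cannot be removed. The next statement covers all local minimizers of a ResNEst.

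**Corollary 2.** *In the setting of Theorem 1(b), let $\ell$ be convex in its first argument and let $L\ge N(NN_o+1)$. Every local minimizer satisfies*

$$
\mathcal R(\theta)=\min_{\varphi}\frac1N\sum_{n=1}^N\ell\big(\varphi(\mathbf x_L^n),\mathbf y^n\big),
$$

*where $\varphi$ ranges over all functions from $\mathbb R^M$ to $\mathbb R^{N_o}$.*

Both corollaries are proved in Appendix A.3. They concern blocks with $K>M$, for which the rank condition can never hold.

### 3.2 How do gates and depth remove local minima?

Shifting the gate bias of a unit changes its output, to first order, by $\mathbf w\,\sigma'(g)h$. In a wide block, one unit has enough redundancy that $\mathbf w$ and $h$ can be chosen almost freely without changing the block output on the data. If its gate reads a perturbation from an earlier block, this unit multiplies the perturbation by $1+\alpha\sigma'(g)h$, where $\alpha$ is the reading weight. The factor can be made to vanish at exactly one sample. A chain of such factors gives a triangular Jacobian, as in Newton interpolation.

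Two difficulties remain. First, the chain may require large parameter changes. We place it in a polynomial family of networks with equal predictions, so that the Jacobian is also invertible at members arbitrarily close to the given network. Second, for SiLU and GELU some gates may sit exactly at $g_*$, where the chain has no effect. We use a matching argument to move such gates while keeping all predictions fixed.

## 4 Gated DenseNEsts need both linear depth and linear width

For $D=N_o=1$, Theorem 1 asks for $L\ge2N$ and $K\ge2N+1$. Such a network is much larger than interpolation requires, so one might expect to be able to trade depth for width. The next theorem rules this out.

**Theorem 2.** *Let Assumption 1 hold and let $\delta\in(0,1)$. Consider a gated DenseNEst with $D=N_o=1$ and the squared loss. Suppose that either*

*(a) $L\le N/4$, the width $K$ is arbitrary, and the input dimension is $2$; or*

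*(b) $2\le K\le N/4-1$, the depth $L$ is arbitrary, and the input dimension is $K+1$.*

*Then some dataset with $N$ distinct inputs has a spurious local minimizer with $\mathcal R(\theta)\ge(1-\delta)\mathcal R_{\rm lin}$.*

Appendix A.4 gives the two constructions. Each defeats one ingredient of Section 3.2. In (a), the features are linearly independent, so no gate can start reading them without changing on the data. In (b), a perturbation of the values in one block is detected by the gates of the next, at a cost that exceeds any gain.

For the sigmoid, GELU and SiLU activations, our results on DenseNEsts with $D=N_o=1$ can be summarized as follows.

| Blocks | Depth $L$ | Width $K$ | Local minima under the squared loss |
|---|---|---|---|
| Plain | any | any | can be spurious, with risk $\mathcal R_{\rm lin}$ |
| Gated | at most $N/4$ | any | can be spurious, with risk at least $(1-\delta)\mathcal R_{\rm lin}$ |
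| Gated | any | from $2$ to $N/4-1$ | can be spurious, with risk at least $(1-\delta)\mathcal R_{\rm lin}$ |
| Gated | at least $2N$ | at least $2N+1$ | always have risk $0$ |

Within a constant factor in each size, the worst-case guarantee thus passes from the linear benchmark to interpolation. We leave open the optimal constants, the case $K=1$ at large depth, and the optimal sizes for ResNEsts and for general $D$ and $N_o$.

## 5 Related work

The comparison with linear predictors is due to Shamir (2018) for one block and a scalar output. Kawaguchi and Bengio (2019) allowed vector outputs, Yun et al. (2019) allowed several blocks under geometric conditions, and Chen et al. (2021) allowed both. Moving among parameters with equal predictions to obtain further optimality conditions is a standard idea in this area; see also Laurent and von Brecht (2018) and Kawaguchi et al. (2019).

We take the use of openness from Nouiehed and Razaviyayn (2018). Their result for nonlinear networks assumes linearly independent inputs and full-rank weights. Nguyen and Hein (2017) also obtain global optimality under rank or nondegeneracy conditions. Nguyen et al. (2019) exclude bad valleys, which leaves room for non-strict spurious minima. Ding et al. (2019) showed that spurious minima do exist in fully connected networks of arbitrary depth and width. Their idea of combining constant preactivations with a definite second-order term underlies Proposition 1 and Lemma 1. Theorem 2 requires different constructions, with nonconstant gates.

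Other positive results modify the objective or specialize the model. Liang et al. (2018) add a regularized exponential neuron, and Kazemipour et al. (2020) study quadratic activations with an added regressor. Zimmermann et al. (2026) show that a linear skip removes spurious minima of a shallow ReLU model with Gaussian inputs, planar teacher features and nonnegative output weights. For gated networks, Fiat et al. (2019) study fixed gates, Lyu et al. (2026) study kernel conditioning, and Queiruga (2026) studies approximation rates. We know of no earlier result for standard nonlinear blocks that gives global optimality of every local minimizer of the unregularized risk on arbitrary distinct inputs.

## Broader impact

Our results identify a structural difference between gated and plain blocks that no increase in size can erase. They concern the training landscape of heavily overparameterized models, and the lower bounds use worst-case data. They do not imply fast convergence or good generalization, and they do not model attention or normalization.

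## A Proofs

We write $\mathbf 1_k$ for the $k$-th standard basis vector.

### A.1 Proof of Proposition 1

Assumption 1 gives an open interval $I$ on which $\sigma$ is $C^2$ and none of $\sigma,\sigma',\sigma''$ vanishes. Replacing $\sigma(t)$ by $\pm\sigma(\pm t)$ only changes the signs of some parameters. We may therefore assume $\sigma'>0$ and $\sigma''>0$ on $I$, both here and in Appendix A.4.

**Lemma 1.** *Consider the squared loss with $N_o=1$. Fix $\theta^*$ and a nonzero $\mathbf r\in\mathbb R^N$, and put $\psi(\theta)=\langle\mathbf r,F(\theta)\rangle$. Suppose that $\psi(\theta)=\Psi(\xi(\theta),\theta)$ near $\theta^*$, where*

1. *$\xi$ is continuous and vanishes at $\theta^*$, but not on any whole neighborhood of $\theta^*$;*
2. *$\Psi(u,\theta)$ is $C^2$ near $(0,\theta^*)$, with $\Psi(0,\theta)=0$ and $\nabla_u\Psi(0,\theta)=0$ for all $\theta$ near $\theta^*$;*
3. *$\nabla_u^2\Psi(0,\theta^*)$ is positive definite.*

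*Let $\delta\in(0,1)$. For all large $T$, the labels $\mathbf y=F(\theta^*)-T\mathbf r$ make $\theta^*$ a spurious local minimizer with $\mathcal R(\theta^*)\ge(1-\delta)\mathcal R_{\rm lin}$.*

*Proof.* Taylor's theorem in $u$ gives $\psi(\theta)\ge C\|\xi(\theta)\|^2$ near $\theta^*$ for some $C>0$. Since $\psi(\theta^*)=0$, every $\theta$ satisfies

$$
N\big(\mathcal R(\theta)-\mathcal R(\theta^*)\big)=\|F(\theta)-F(\theta^*)\|^2+2T\psi(\theta).
$$

So $\theta^*$ is a local minimizer for each $T>0$. Some $\theta$ has $\psi(\theta)>0$. Negating its output layer gives a point with $\psi<0$, which has lower risk than $\theta^*$ when $T$ is large. Finally, $N\mathcal R(\theta^*)=T^2\|\mathbf r\|^2$, while the zero predictor gives $N\mathcal R_{\rm lin}\le\|\mathbf y\|^2=T^2\|\mathbf r\|^2+O(T)$. ∎

When $\xi$ is a subvector of $\theta$, we take $\Psi(u,\theta)$ to be the value of $\psi$ after that subvector is replaced by $u$.

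To prove the proposition, call the input $z$, take $\mathbf r=(1,-2,1)$, and fix $\gamma\in I$. In each model we will write

$$
\hat y=\beta(\theta)z+\Phi\big(z\xi(\theta),\theta\big)
$$

with $\nabla_u^2\Phi(0,\theta^*)=\sigma''(\gamma)\mathbf I$. Lemma 1 then applies to $\Psi(u,\theta)=\Phi(u,\theta)+\Phi(-u,\theta)-2\Phi(0,\theta)$. The predictions at $\theta^*$ are affine in $z$, and $\mathbf r$ is orthogonal to all affine functions of $z$. Hence the risk equals $\mathcal R_{\rm lin}$.

(a) At $\theta^*$, let every gate be the constant $\gamma$, and let every $\mathbf w_{ij}$ have first coordinate $1$.

In the DenseNEst, let the output sum the first coordinates of all blocks. Let $\xi_{ij}$ be the weight of $z$ in $g_{ij}$. The input enters the blocks only through $z\xi$, so $\hat y$ has the required form.

In the ResNEst, let $\mathbf W_0$ also have first coordinate $1$, and let the output be the first coordinate of $\mathbf x_L$. Put $\xi_{ij}=g_{ij}(\mathbf W_0)-g_{ij}(\mathbf 0)$. For any $\theta$, the vectors $\tilde{\mathbf x}_i=\mathbf x_i-z\mathbf W_0$ satisfy

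$$
\tilde{\mathbf x}_0=\mathbf 0,\qquad
\tilde{\mathbf x}_i=\tilde{\mathbf x}_{i-1}+\sum_j\mathbf w_{ij}\,\sigma\big(z\xi_{ij}+g_{ij}(\tilde{\mathbf x}_{i-1})\big),
$$

which again gives the required form. Vectors with first coordinate $1$ span $\mathbb R^M$, so the rank condition can be met when $M\ge1+(L-1)K$.

In both models, $\Phi(u,\theta^*)=\sum_{i,j}\sigma(\gamma+u_{ij})$.

(b) Let $\xi=\mathbf W_0$, and let $\Phi$ be the map from $\mathbf x_0$ to the output. At $\theta^*$, set $\mathbf W_0=\mathbf 0$. For $j\le M$, give unit $j$ of the last block the gate $\gamma+(\mathbf x_{L-1})_j$, the value $1$ and the outgoing vector $\mathbf 1_1$. Give all other units the constant gate $\gamma$ and a zero outgoing vector. Let the output be the first coordinate of $\mathbf x_L$. Then $\Phi(u,\theta^*)=u_1+\sum_{j\le M}\sigma(\gamma+u_j)$. ∎

### A.2 Proof of Theorem 1

Call a change of parameters *silent* if it preserves every representation $\mathbf x_i^n$, every preactivation $g_{ij}^n$ and every prediction. A *silent family at* $\theta$ is a polynomial map $P$ from a Euclidean space to the parameter space such that $P(0)=\theta$ and every value of $P$ is a silent change of $\theta$.

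**Lemma 2.** *Let $K\ge(D+1)N+1$, and fix $\theta$ and a block $i$. There exist a unit $j_0$, a nonzero polynomial $\rho$ on the space of affine functions of $\mathbf x_{i-1}$, and a silent family at $\theta$ with the following properties. The family moves only the values and outgoing vectors of block $i$. Along it, $(h_{ij_0},\mathbf w_{ij_0})$ attains every pair $(h,\mathbf w)$ with $\rho(h)\ne0$.*

We call $j_0$ a *free unit*.

*Proof.* Drop the index $i$ and put $s_j^n=\sigma(g_j^n)$. The $DN$ linear equations

$$
\sum_j\lambda_js_j^n\mathbf w_j=\mathbf 0,\qquad n=1,\dots,N, \tag{2}
$$

have a solution space of dimension at least $N+1$. Some solution $\lambda$ therefore has a support $\Lambda$ of size at least $N+1$.

Let $f$ be an affine function with indeterminate coefficients. The system

$$
\sum_{j\in\Lambda}\mu_js_j^n\,(h_j^n+\lambda_jf^n)=0,\qquad n=1,\dots,N, \tag{3}
$$

has more unknowns than equations. It has a nonzero solution over the field of rational functions in the coefficients of $f$. Clearing denominators gives a polynomial solution $\mu(f)$. Put $\mu_j=0$ outside $\Lambda$, and choose $j_0\in\Lambda$ with $\mu_{j_0}\not\equiv0$.

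Consider the family indexed by $f$ and $\mathbf e\in\mathbb R^D$:

$$
h_j\mapsto h_j+\lambda_jf,\qquad \mathbf w_j\mapsto\mathbf w_j+\mu_j(f)\,\mathbf e.
$$

The first substitution preserves the block output on the data by (2). The second then preserves it by (3). Since $\lambda_{j_0}\ne0$, the lemma holds with $\rho(h)=\mu_{j_0}\big((h-h_{j_0})/\lambda_{j_0}\big)$. ∎

**Usable blocks.** In a ResNEst with separating parameters, call the first $NN_o+1$ blocks *usable*. In a DenseNEst, call block $i$ *usable* if, for some $\mathbf a\ne\mathbf 0$, the function $\mathbf a^T\mathbf Q_i$ agrees on the data with an affine function of $\mathbf x_{i-1}$.

The affine functions of $\mathbf x_i$, evaluated on the data, form a subspace of $\mathbb R^N$ containing the constants. In a DenseNEst these subspaces are nested, and every unusable block raises the dimension by $D$. At most $\lfloor(N-1)/D\rfloor$ blocks are therefore unusable. So both models have at least $NN_o+1$ usable blocks, and each usable block has $N$ distinct inputs.

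**Shifts.** To *shift* a unit by a small number $\tau$, add $\tau$ to its gate and multiply its value by

$$
\kappa(\tau)=\frac{\sigma(g_*)}{\sigma(g_*+\tau)}.
$$

If $\sigma'$ has no zero, take $\kappa\equiv1$. In both cases $\kappa$ is $C^1$, with $\kappa(0)=1$ and $\kappa'(0)=0$. A shift leaves the output of the unit exactly unchanged on any input at which its preactivation was $g_*$.

**Lemma 3.** *Assume the hypotheses of Theorem 1, and fix $\theta$, separating in the ResNEst case. Choose free units, numbered $1,\dots,m$, in usable blocks $i_1<\dots<i_m$. Assign to them distinct pairs $(n_k,o_k)$ of a sample and an output coordinate, such that $\sigma'(g_k^{n_k})\ne0$. Let $\tau_k$ be the shift of unit $k$. Then there are silent changes arbitrarily close to $\theta$ at which the matrix*

$$
J_{lk}=\left.\frac{\partial\hat y^{\,n_l}_{o_l}}{\partial\tau_k}\right|_{\tau=0},\qquad1\le l,k\le m,
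$$

*is invertible.*

*Proof.* **Step 1: directions unused by the data.** Let $S_i=\operatorname{span}\{\mathbf x_i^n-\mathbf x_i^1:n\le N\}$. We construct subspaces $E_0\subseteq\dots\subseteq E_L$, outgoing vectors $\mathbf e_k$, and a linear map $\pi:E_L\to\mathbb R^{N_o}$ such that

$$
E_i\cap S_i=\{\mathbf 0\},\qquad\mathbf e_k\in E_{i_k},\qquad\pi(\mathbf e_k)=\mathbf 1_{o_k}. \tag{4}
$$

In the ResNEst, $\dim S_i\le N-1\le M-N_o$. A generic $N_o$-dimensional subspace $E$ thus meets each $S_i$ trivially. Take $E_i=E$, any isomorphism $\pi$, and $\mathbf e_k=\pi^{-1}(\mathbf 1_{o_k})$.

In the DenseNEst, we identify vectors of different lengths by padding with zeros. Usability gives an affine function $\zeta_k$ of $\mathbf x_{i_k}$ that vanishes on the data and has a coefficient vector $\mathbf a_k\ne\mathbf 0$ on the coordinates of block $i_k$. Choose $\mathbf e_k$, supported on those coordinates, with $\mathbf a_k^T\mathbf e_k=1$. Set $E_i=\operatorname{span}\{\mathbf e_k:i_k\le i\}$. The $\mathbf e_k$ are independent, so (4) defines $\pi$. Given a nonzero element of $E_i$, let $k$ be the first index with a nonzero coefficient. The linear part of $\zeta_k$ is nonzero on this element and zero on $S_i$. Hence $E_i\cap S_i=\{\mathbf 0\}$.

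**Step 2: one polynomial family.** Let $Z_i$ be the space of affine functions that vanish at all $\mathbf x_i^n$. By (4), the linear part of an element of $Z_i$ can be prescribed freely on $E_i$.

Combine the families of Lemma 2 for the blocks $i_1,\dots,i_m$. In every block $i$, also add arbitrary elements of $Z_{i-1}$ to all gates and values. Add arbitrary elements of $Z_L$ to all output coordinates. By induction over the blocks, the result is a silent family at $\theta$.

All the numbers $\sigma(g_{ij}^n)$ and $\sigma'(g_{ij}^n)$ are constant along this family. By the chain rule, $\det J$ is a polynomial in the variables of the family. A nonzero polynomial takes nonzero values arbitrarily close to the origin. It therefore suffices to find one member, however far from $\theta$, with $\det J\ne0$.

**Step 3: a member with triangular Jacobian.** Choose the value $h_k$ of unit $k$ so that $\rho_k(h_k)\ne0$ and the numbers $p_k^n=\sigma'(g_k^n)h_k^n$ satisfy

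$$
p_k^{n_k}\ne0,\qquad p_k^n\ne p_k^{n_k}\quad\text{for }n\ne n_k. \tag{5}
$$

This is possible because each condition in (5) excludes only a hyperplane. Indeed, $\sigma'(g_k^{n_k})\ne0$, and affine functions take arbitrary values at two distinct block inputs. By Lemma 2, we may also give unit $k$ the outgoing vector $\mathbf e_k$.

Next, use the spaces $Z_i$ to set the linear parts of the affine maps as follows. This does not alter the numbers $p_k^n$.

- The gate of unit $k$ has linear part $\mathbf e\mapsto-\pi(\mathbf e)_{o_k}/p_k^{n_k}$ on $E_{i_k-1}$.
- In every block $i$, all other gates and all values have linear part zero on $E_{i-1}$.
- The output layer has linear part $\pi$ on $E_L$.

Differentiate the forward pass at sample $n$ with respect to $\tau_k$. Since $\kappa'(0)=0$, the derivative of $\mathbf x_{i_k}^n$ is $p_k^n\mathbf e_k$. A derivative $\mathbf d\in E_{i-1}$ passes unchanged through a later block $i$, unless $i=i_l$ for some $l$. In that case it becomes

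$$
\mathbf d-\frac{p_l^n}{p_l^{n_l}}\,\pi(\mathbf d)_{o_l}\,\mathbf e_l\ \in E_{i_l}.
$$

Consequently,

$$
\frac{\partial\hat{\mathbf y}^n}{\partial\tau_k}
=\mathbf 1_{o_k}\,p_k^n\prod_{l>k,\ o_l=o_k}\left(1-\frac{p_l^n}{p_l^{n_l}}\right).
$$

If $l>k$, then $J_{lk}=0$, because either $o_l\ne o_k$ or the $l$-th factor vanishes at $n=n_l$. The diagonal entries are nonzero by (5), because the pairs $(n_k,o_k)$ are distinct. Hence $\det J\ne0$. ∎

*Proof of Theorem 1.* Fix $\theta^*$ and an open neighborhood $O$ of it. In the ResNEst case, shrink $O$ so that all its points are separating. Let $\nu(\theta)$ count the triples $(i,j,n)$ with $\sigma'(g_{ij}^n)\ne0$. This is a bounded integer, so we can choose $\theta\in O$ that maximizes $\nu$ subject to $F(\theta)=F(\theta^*)$.

At $\theta$, select a free unit in each of $NN_o+1$ usable blocks. Form a bipartite graph between these units and the $NN_o$ pairs $(n,o)$. A unit with gate $g$ is joined to $(n,o)$ when $\sigma'(g^n)\ne0$. Write $\Gamma(B)$ for the set of neighbors of a set $B$ of units.

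There are more units than pairs, so there is an inclusion-minimal set $B$ with $|\Gamma(B)|<|B|$. Fix $b\in B$ and put $B'=B\setminus\{b\}$. By minimality, every subset of $B'$ has at least as many neighbors as elements. Hall's theorem (Hall, 1935) then matches $B'$ injectively into $\Gamma(B)$. Since $|\Gamma(B)|\le|B'|$, the matching is a bijection.

Adjacency does not depend on $o$, so $\Gamma(B)=A\times\{1,\dots,N_o\}$ for some set $A$ of samples, possibly empty. By Lemma 3, after a silent change within $O$, the shifts of $B'$ have an invertible Jacobian onto the predictions at the samples in $A$. This change preserves $F$, $\nu$ and the graph.

Suppose that some sample lies outside $A$. On every such sample, all units of $B$ have preactivation $g_*$. By induction over the blocks, shifting units of $B$ leaves the representations and predictions of these samples exactly unchanged.

Now shift $b$ by a small $\tau_b\ne0$. By the implicit function theorem, small shifts of $B'$ restore the predictions on $A$. We obtain a point of $O$ with the same value of $F$. By continuity, every triple counted by $\nu(\theta)$ is still counted. On a sample outside $A$, unit $b$ now has preactivation $g_*+\tau_b$, where $\sigma'\ne0$. Thus $\nu$ has increased, a contradiction.

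So $A$ contains all samples. By the inverse function theorem, $F(O)$ contains a neighborhood of $F(\theta^*)$. Silent families and shifts, as constructed here, never move $\mathbf W_0$. The same proof therefore works in the parameter space with $\mathbf W_0$ fixed. ∎

### A.3 Proof of Corollaries 1 and 2

If $F$ is open at a local minimizer $\theta$, then $F(\theta)$ locally minimizes the convex function $[\mathbf u^1\ \cdots\ \mathbf u^N]\mapsto\sum_n\ell(\mathbf u^n,\mathbf y^n)$. It therefore minimizes this function globally, which proves Corollary 1.

For Corollary 2, put $L_0=NN_o+1$. For each $i$, partition the samples according to the value of $\mathbf x_i^n$. These partitions can only become coarser as $i$ grows, so they change at most $N-1$ times. Hence, for some $k\in\{0,\dots,N-1\}$, the partition is constant for $kL_0\le i\le(k+1)L_0$.

Freeze $\mathbf W_0$ and the first $kL_0$ blocks. The rest is a gated ResNEst whose inputs are the distinct values of $\mathbf x_{kL_0}^n$ and whose first layer is fixed to the identity. It has at most $N$ inputs, at least $L_0$ blocks and separating parameters. Theorem 1(b) and convexity show that $\theta$ minimizes the risk among all functions of $\mathbf x_{kL_0}$. These include all functions of $\mathbf x_L$, and the network output is itself a function of $\mathbf x_L$. ∎

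### A.4 Proof of Theorem 2

In both constructions the samples form groups indexed by $c$. Each group has four samples, which differ only in a coordinate $z\in\{0,1,2,3\}$. On each group, let $\mathbf r=(-1,3,-3,1)$. This vector annihilates polynomials of degree at most two in $z$, and its inner product with $z^3$ is $6$. If the groups contain fewer than $N$ samples, add further distinct inputs with $r_n=0$; they do not affect $\psi$.

We verify the hypotheses of Lemma 1, with $\xi$ a subvector of $\theta$. Write $v_i$ for the scalar output of block $i$. Dots denote derivatives at $t=0$ when this subvector is set to $t\xi$. At $\theta^*$, all preactivations on the groups will lie in $I$, so $\Psi$ is $C^2$ nearby.

**(a) Few blocks.** Take inputs $(c,z)$, where $c$ ranges over $L$ distinct points of $I$. Put $v_0=z$. For $0\le k<i$, let $\xi_{ijk}$ be the weight of $v_k$ in the gate $g_{ij}$. Let $\xi_i$ collect these weights for block $i$.

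Suppose that $\xi=0$ and that the other parameters are arbitrary near $\theta^*$. The gates then depend only on $c$. By induction, all $v_i$ and $h_{ij}$ are affine in $z$ on each group. So is $\dot g_{ij}=\sum_{k<i}\xi_{ijk}v_k$. The formula

$$
\dot v_i=\sum_jw_{ij}\big(\sigma'(g_{ij})\,\dot g_{ij}h_{ij}+\sigma(g_{ij})\,\dot h_{ij}\big)
$$

shows inductively that $\dot v_i$ has degree at most two in $z$. This gives condition 2 of Lemma 1.

Define the blocks of $\theta^*$ by $g_{ij}=c$, $h_{ij}=v_{i-1}$ and $w_{ij}=1/K$. Then $v_i=\sigma(c)^iz$. The quadratic form $q_i(\xi)=\langle\mathbf r,\ddot v_i\rangle$ depends only on $\xi_1,\dots,\xi_i$. On the subspace $U_i=\{\xi:\xi_1=\dots=\xi_{i-1}=0\}$,

$$
q_i(\xi)=\frac6K\sum_{j,c}\sigma''(c)\,\sigma(c)^{i-1}\Big(\sum_{k<i}\xi_{ijk}\,\sigma(c)^k\Big)^2.
$$

The $L$ numbers $\sigma(c)$ are distinct, nonzero and of one sign. A nonzero polynomial of degree below $L$ cannot vanish at all of them. So one of $\pm q_i$ is positive semidefinite on $U_i$, with kernel exactly $U_{i+1}$.

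We use the standard fact known as Finsler's lemma: if $P$ is a positive semidefinite form and a form $Q$ is positive definite on the kernel of $P$, then $\beta P+Q$ is positive definite for all large $\beta$. Apply it for $i=L,L-1,\dots,1$, starting from $U_{L+1}=\{0\}$. We obtain real numbers $\beta_i$ such that $\sum_{k\ge i}\beta_kq_k$ is positive definite on $U_i$. The output layer $\hat y=\sum_{i=1}^L\beta_iv_i$ then gives condition 3, and Lemma 1 proves (a).

**(b) Narrow blocks.** Take inputs $(\mathbf 1_c,z)\in\mathbb R^{K+1}$ for $c=0,\dots,K$, where $\mathbf 1_0=\mathbf 0$. On the groups, every function of $c$ is an affine function of the input.

Fix distinct $\gamma,\tilde\gamma\in I$. For $1\le j\le K$, let $\gamma_j(c)=\tilde\gamma$ if $c=j$, and $\gamma_j(c)=\gamma$ otherwise. Write $s_j,s_j',s_j''$ for $\sigma,\sigma',\sigma''$ evaluated at $\gamma_j(c)$. For a number $a>0$ chosen below, put

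$$
(a_1,\dots,a_K)=(a,-a,0,\dots,0),\qquad d_0=0,\qquad d_i=v_i-\sum_j\frac{s_j}{s_j'}\quad(1\le i<L).
$$

Set all $w_{ij}=1$, let the output be $v_L$, and define

$$
\begin{aligned}
g_{ij}&=\gamma_j+a_jd_{i-1}+\epsilon_{ij}z,&h_{ij}&=1/s_j'+\eta_{ij}z\qquad(i<L),\\
g_{Lj}&=\gamma_j+a_jd_{L-1}+\sum_{i<L}d_i+\epsilon_{Lj}z,&h_{Lj}&=z/s_j'.
\end{aligned}
$$

All of these except $h_{Lj}$ are affine functions of the block input on the groups. The expression $z/s_j'$ involves a product of $z$ with a function of $c$, so in the last block we use the admissible value

$$
h_{Lj}=z
$$

in its place, together with a modified gate. Let $\bar s(c)=\sum_js_j'>0$ and $\Delta(c)=s_1'-s_2'$. The construction is completed as follows.

*The last block.* Give all units of the last block the same base preactivation $\gamma$:

$$
g_{Lj}=\gamma+a_jd_{L-1}+\sum_{i<L}d_i+\epsilon_{Lj}z,\qquad h_{Lj}=z/\sigma'(\gamma). \tag{6}
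$$

With (6) as the definition of block $L$, the analogues of $\bar s$ and $\Delta$ in that block are the constants $K\sigma'(\gamma)$ and $0$, and every gate and value of the network is affine.

Let $\xi=(\epsilon,\eta)$. It consists of the weights of $z$ in all gates and in the values of the first $L-1$ blocks. Let $\theta^*$ be the network above with $\xi=0$. By induction, $d_i=0$ on the groups at $\theta^*$.

For any parameters, $v_1,\dots,v_{L-1}$ and the last gates depend on $z$ and $\xi$ only through $z\xi$. Thus

$$
\hat y=\Phi_0(c,z\xi)+z\,\Phi_1(c,z\xi),
$$

where $\Phi_0$ and $\Phi_1$ depend on the other parameters. At $\xi=0$, the output and its first derivatives in $\xi$ have degree at most two in $z$. This gives condition 2 of Lemma 1.

At $\theta^*$ we have $\Phi_0=0$, so $\ddot v_L$ is proportional to $z^3$ on each group. The Hessian form of $\Psi$ is therefore $6\sum_c\ddot v_L$ evaluated at $z=1$. From now on set $z=1$, and put $\lambda_{ij}(c)=\dot g_{ij}$.

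Since $\sum_ja_j=0$, we have $\sum_j\dot g_{ij}=\sum_j\epsilon_{ij}$ and $\sum_j\ddot g_{ij}=0$ for $i<L$. Hence, for $1\le i<L$,

$$
\dot v_i=\sum_j(\epsilon_{ij}+s_j\eta_{ij}),\qquad
\ddot v_i=\sum_j\Big(\frac{s_j''}{s_j'}\lambda_{ij}^2+2s_j'\lambda_{ij}\eta_{ij}\Big). \tag{7}
$$

For the last block, (6) gives

$$
\ddot v_L=\frac{\sigma''(\gamma)}{\sigma'(\gamma)}\sum_j\lambda_{Lj}^2+K\sum_{1\le i<L}\ddot v_i.
$$

Because $\sigma'$ and $\sigma''$ are positive on $I$, there are constants $C_1,C_2>0$, independent of $a$, such that

$$
\sum_c\ddot v_L\ \ge\ C_1\|\lambda\|^2-C_2\|\lambda\|\,\|\eta\|. \tag{8}
$$

Here $\lambda$ collects all the numbers $\lambda_{ij}(c)$.

It remains to control $\eta$ by the gates of the following blocks. For $1\le i<L$,

$$
\lambda_{i+1,1}-\lambda_{i+1,2}=\epsilon_{i+1,1}-\epsilon_{i+1,2}+2a\dot v_i.
$$

Subtract the value of this expression at $c=0$ from its value at $c=j$. By (7), the difference is $2a\big(\sigma(\tilde\gamma)-\sigma(\gamma)\big)\eta_{ij}$. Thus $\|\eta\|\le C_3\|\lambda\|/a$, with $C_3$ independent of $a$. For large $a$, (8) gives

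$$
\sum_c\ddot v_L\ge\tfrac12C_1\|\lambda\|^2.
$$

Finally, suppose that $\lambda=0$. Then $\eta=0$ and $\epsilon_{1j}=\lambda_{1j}=0$. If the $\epsilon$-coordinates of all blocks before $i$ vanish, then $\dot v_1=\dots=\dot v_{i-1}=0$ by (7), so $\epsilon_{ij}=\lambda_{ij}=0$. By induction, $\xi=0$. The Hessian is therefore positive definite, and Lemma 1 proves (b). ∎
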